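# WORST-CASE RECONSTRUCTION OF SIGNALS OF UNKNOWN BANDWIDTH FROM DITHERED ONE-BIT SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $f$ of bandwidth $\Omega$, bounded by one, can be recovered with uniform error $O(\Omega/W)$ from the bits $\mathrm{sgn}[f(k/W)+d_k]$ when the dither $\{d_k\}$ is a cosine tuned to $\Omega$. It is shown that no dither achieves this for all bandwidths at once. The dither is fixed before the signal and is known to the receiver. For positive nondecreasing $a$, a worst-case error $O(a(\Omega)/W)$ as $W\to\infty$ is attainable simultaneously for all $\Omega$, with one constant, if and only if $\int_0^\infty d\Omega/a(\Omega)<\infty$. At sufficiently high sampling rates, serving $J$ octaves multiplies the error by a factor of exact order $J$. For independent Gaussian dither, the worst-case error at a given instant has exact order $\log^2\lambda/(\lambda\log\log\lambda)$ in probability, where $\lambda=W/\Omega\to\infty$.

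## I. INTRODUCTION

A hardlimiter conveys the amplitude of a signal if a suitable dither is added at its input. Let $\mathcal B(\Omega)$ be the class of entire functions of exponential type at most $\Omega$ which are real and bounded by one on the real line. Given a sampling rate $W$ and a real sequence $\{d_k\}$, the transmitted bits are

$$(1)\qquad Z_k(f)=\mathrm{sgn}[f(k/W)+d_k],\qquad k=\ldots,-1,0,1,\ldots,$$

where $\mathrm{sgn}\,0=1$.

Two kinds of dither are classical. Masry and Cambanis [1] used independent Gaussian variates. Their transmitter needs no knowledge of a bandwidth, and their receiver does not know the variates. For bandlimited signals in that setting, Kumar and Prabhakaran [2] obtained a mean-square error $O(\Omega/W)$. The other kind, also discussed in [1], is the cosine of Duffin and Schaeffer [3], whose frequency is chosen according to the bandwidth. Its digital form is due to Cvetković, Daubechies and Logan, whose error bound may be put as follows.

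**Proposition 1 [4].** For given $W$ and $\Omega$ there is a dither, a sampled cosine of frequency proportional to $\Omega$, for which the bits (1) determine each $f\in\mathcal B(\Omega)$ to within $O(\Omega/W)$, uniformly in time.

The order $\Omega/W$ agrees with the lower bounds for memoryless quantization obtained by counting cells [5], [6]. Those bounds treat one signal class at a time, and so leave the following question unanswered. Can one dither be as accurate as the tuned cosine while being, like the Gaussian noise, independent of the bandwidth?

We show that it cannot, and we determine up to a constant factor which errors can be attained simultaneously as $W\to\infty$. The answer has the form of Kraft's inequality for codeword lengths. Achieving error $\epsilon$ at bandwidth $\Omega$ takes about $\Omega/\epsilon$ samples per unit time, and these costs add over octaves.

The lower bound uses Bang's sign-selection argument from the plank problem [7], in the matrix form found in Ball [8]. Nazarov [9] earlier used that argument to construct bounded functions. We apply it to a kernel which locally oscillates much faster than its bandwidth, a phenomenon known as superoscillation [10].

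## II. SIMULTANEOUSLY ATTAINABLE ERRORS

The dither may depend on $W$ but not on the signal. Schemes with feedback, such as sigma-delta modulation, are therefore excluded.

**Definition.** For $f\in\mathcal B(\Omega)$ let

$$(2)\qquad \Delta(f,\Omega,t)=\sup\{|f(t)-g(t)|:\ g\in\mathcal B(\Omega),\ Z_k(g)=Z_k(f)\text{ for all }k\},$$

and set $\Delta(\Omega,t)=\sup_{f\in\mathcal B(\Omega)}\Delta(f,\Omega,t)$ and $\Delta(\Omega)=\sup_t\Delta(\Omega,t)$.

The function $\Delta(\Omega)$ is nondecreasing, and every receiver has worst-case error at least $\Delta(\Omega)/2$ on $\mathcal B(\Omega)$. Conversely, a receiver which knows the dither achieves error at most (2) without being told $\Omega$. Indeed, the closures of the sets $\{g(t):g\in\mathcal B(\Omega),\ g\text{ gives the received bits}\}$ are compact and nested in $\Omega$, and the receiver may output a point common to all the nonempty ones. Thus any penalty for an unknown bandwidth arises at the transmitter.

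The proofs of the following results are given in Section III.

**Theorem 1.** There is an absolute constant $C_0$ such that for every $W$, every dither, every $\Omega_0>0$ and every integer $J\ge2$,

$$(3)\qquad \int_{\Omega_0}^{2^J\Omega_0}\frac{d\Omega}{\Delta(\Omega)}\le C_0W+\Omega_0\exp(C_0J\log^2J).$$

The last term is independent of $W$. A converse is obtained by interleaving cosines.

**Theorem 2.** Let $a:(0,\infty)\to(0,\infty]$ be nondecreasing, with $\int_0^\infty d\Omega/a(\Omega)\le1$. For every $W$ there is a dither with $|d_k|\le2$ such that

$$\Delta(\Omega)\le384\,a(\Omega)/W\qquad\text{for all }\Omega>0.$$

To compare with Proposition 1, define the penalty for a range of bandwidths by

$$\Pi(\Omega',\Omega'')=\inf_{\{d_k\}}\ \sup_{\Omega'\le\Omega\le\Omega''}\frac{W\Delta(\Omega)}{\Omega}.$$

**Corollary.** The following hold, where $c$ and $C$ are positive absolute constants.

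a. Let $a$ be positive and nondecreasing on $(0,\infty)$. There exist a constant $A>0$ and dithers, one for each $W$, with $\limsup_{W\to\infty}W\Delta(\Omega)\le A\,a(\Omega)$ for every $\Omega>0$ if and only if

$$(4)\qquad \int_0^\infty\frac{d\Omega}{a(\Omega)}<\infty.$$

b. If $J\ge2$ is an integer and $W/\Omega_0\ge\exp(C_0J\log^2J)$, then $cJ\le\Pi(\Omega_0,2^J\Omega_0)\le CJ$.

c. For all sufficiently large $\lambda$,

$$c\,\frac{\log\lambda}{(\log\log\lambda)^2}\le\Pi(W/\lambda,W)\le C\log\lambda.$$

d. If the same sequence $\{d_k\}$ is used at every sampling rate, then for each fixed $\Omega$,

$$\limsup_{W\to\infty}\ W\Delta(\Omega)\,\frac{(\log\log W)^2}{\log W}>0.$$

For example, neither $a(\Omega)=1+\Omega$ nor $a(\Omega)=1+\Omega\log(2+\Omega)$ is attainable, whereas $1+\Omega\log^{1+\delta}(2+\Omega)$ is attainable for every $\delta>0$. Parts a and b are sharp up to constants, which have not been optimized. In part c the number of octaves grows with $W$, and we have not closed the gap of $(\log\log\lambda)^2$.

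The next result shows that a dither spread evenly over time and amplitude cannot match the cosine even at a single known bandwidth.

**Theorem 3.** Let a dither be given for each $W$. Assume that for some $M$ and all bounded intervals $I,V$,

$$(5)\qquad \limsup_{W\to\infty}\frac1W\,\#\{k:\ k/W\in I,\ d_k\in V\}\le M|I|\,|V|.$$

Then $W\Delta(\Omega)\to\infty$ as $W\to\infty$, for every fixed $\Omega>0$.

For the dither of [1], made known to the receiver, the order of the loss at a given instant can be found exactly.

**Theorem 4.** Let the $d_k$ be independent $N(0,\sigma^2)$ variates, $\sigma>0$. Put $\lambda=W/\Omega$ and $\Lambda=\log^2\lambda/\log\log\lambda$. There are $c,C>0$, depending only on $\sigma$, such that for every $t$ and all sufficiently large $\lambda$:

i. $E[\Delta^2(f,\Omega,t)]\le C/\lambda^2$ for each fixed $f\in\mathcal B(\Omega)$;

ii. $E[\Delta^2(\Omega,t)]\le C\Lambda^2/\lambda^2$;

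iii. $\Delta(\Omega,t)\ge c\Lambda/\lambda$ with probability tending to one as $\lambda\to\infty$.

Parts i and ii are bandlimited analogues of finite-dimensional results on consistent reconstruction [11], [12]. We remark that by part i the worst-case criterion is essential to the penalty. A shared random dither has root-mean-square error $O(\Omega/W)$ at every bandwidth for each fixed signal and instant. By Theorem 1, no individual dither sequence has this accuracy for all signals and instants.

## III. PROOFS

We write $\mathrm{sinc}\,x=(\sin x)/x$, and $\|\cdot\|$ for the supremum norm on the line. Bernstein's inequality states that $\|h'\|\le\Omega\|h\|$ for bounded $h$ of exponential type at most $\Omega$.

### A. A small error forces the dither to cluster

For a positive integer $m$ let

$$w_m(x)=\mathrm{sinc}^2\Big(\frac x4\Big)\,\mathrm{sinc}^{2m}\Big(\frac{x}{4m}\Big).$$

Then $w_m\in\mathcal B(1)$, $w_m(0)=1$, and

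$$(6)\qquad 0\le w_m(x)\le\min(1,16/x^2)\le25(1+|x|)^{-2}.$$

In Subsections A and B we take $m\ge30$ and put

$$w=w_m,\qquad L=2^m,\qquad R=16m,\qquad N=LR,\qquad r=\frac1{2NL^N},\qquad \gamma=10^{-4}.$$

For $|x|>R$ we have $w(x)\le16L^{-4}x^{-2}$. Hence for any arithmetic progression $\{x_k\}$ with step $1/\lambda$,

$$(7)\qquad \sum_{|x_k|>R}w(x_k)\le32L^{-4}\big(R^{-2}+\lambda/R\big)\le(1+\lambda)L^{-4}.$$

Let $T_n$ be the Chebyshev polynomials, let $s(x)=(L/2)\sin(x/N)$, and define

$$K(x,y)=\frac2N\sum_{|n|<N}\Big(1-\frac{|n|}N\Big)T_{|n|}(s(x))\,T_{|n|}(s(y)),\qquad \kappa(x)=K(x,x)^{1/2}.$$

This kernel is symmetric and nonnegative definite. In each variable it is a trigonometric polynomial with frequencies $n/N$, $|n|<N$, and so has type at most one.

When $s(x)=\cos\theta$ and $s(y)=\cos\phi$ with $\theta,\phi$ real, Fejér's formula gives

$$K(x,y)=\Phi(\theta-\phi)+\Phi(\theta+\phi),\qquad \Phi(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2.$$

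Thus $1\le\kappa^2(x)\le2$ when $|s(x)|\le1$. When $|s(x)|>1$ we have $1\le|T_n(s(x))|\le L^n$. Consequently, for all real $x,y$,

$$(8)\qquad 1\le\kappa(x)\le L^N,\qquad |K(x,y)|\le\kappa(x)\kappa(y).$$

On $[-R,R]$ we have $|s|\le1/2$ and $s'\ge1/(4R)$. For $x,y$ in this interval,

$$2\Big|\sin\frac{\theta-\phi}2\,\sin\frac{\theta+\phi}2\Big|=|s(x)-s(y)|\ge\frac{|x-y|}{4R},$$

so each of the two sines has modulus at least $|x-y|/(8R)$. Therefore

$$(9)\qquad 0\le K(x,y)\le2\min\Big(1,\frac{64}{L^2(x-y)^2}\Big),\qquad |x|,|y|\le R.$$

Now fix $\Omega>0$, a time $t_0$, a level $u\in[-\frac12,\frac12]$, and $0<\epsilon\le r/2$. Put $x_k=\Omega(k/W-t_0)$ and

$$S_0=\{k:|x_k|\le R,\ |u+d_k|\le r\},\qquad S_1=\{k:|x_k|>R,\ |u+d_k|\le Nr\kappa(x_k)\},$$

$$Q(u,t_0)=\epsilon\sum_{k\in S_1}\frac{w(x_k)}{\kappa(x_k)},\qquad \nu_u(I)=\#\{k:\ k/W\in I,\ |u+d_k|\le r\}.$$

The quantity $Q$ measures the influence of distant samples, and it is small on average. A given $k$ belongs to $S_1$ for a set of $u$ of measure at most $2Nr\kappa(x_k)$. By (7),

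$$(10)\qquad \int_{-1/2}^{1/2}Q(u,t_0)\,du\le2Nr\epsilon\Big(1+\frac W\Omega\Big)L^{-4}\le\frac{64mr}{L^2}\qquad\text{if }\ \frac{\epsilon W}{\Omega}\le L.$$

Let $\mathcal D(\Omega)$ be the partition of the time axis into the intervals $[n/(L\Omega),(n+1)/(L\Omega))$.

**Lemma.** If $\Delta(\Omega)<\epsilon$ and $Q(u,t_0)\le\gamma r$, then some $I\in\mathcal D(\Omega)$ with $\mathrm{dist}(t_0,I)\le R/\Omega$ satisfies

$$(11)\qquad \nu_u(I)>\frac{\gamma r}{\epsilon}\,[1+\Omega\,\mathrm{dist}(t_0,I)]^2.$$

*Proof.* Suppose not. We construct two signals with the same bits which differ by $\epsilon$ at $t_0$. By (6), every $I\in\mathcal D(\Omega)$ satisfies

$$(12)\qquad \epsilon\sum_{k\in S_0,\ k/W\in I}w(x_k)\le25\gamma r.$$

Let $S=S_0\cup S_1$ and $b_k=\epsilon w(x_k)/\kappa^2(x_k)$. Following Bang, choose signs $\eta_k=\pm1$, $k\in S$, to maximize

$$\sum_{j,k\in S}\eta_j\eta_kb_jb_kK(x_j,x_k)+2\sum_{k\in S}\eta_kb_k(u+d_k).$$

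The $b_k$ are summable, $K$ is bounded, and $|u+d_k|\le1/2$ on $S$. The expression is therefore continuous on the compact space $\{-1,1\}^S$, and the maximum is attained. Set

$$p(x)=\sum_{k\in S}\eta_kb_kK(x,x_k),$$

a real trigonometric polynomial of type at most one. Reversing $\eta_k$ cannot increase the expression. If $b_k>0$, this gives

$$\eta_k[p(x_k)+u+d_k]\ge b_kK(x_k,x_k)=\epsilon w(x_k).$$

Hence for every $k\in S$,

$$(13)\qquad |u+p(x_k)+d_k|\ge\epsilon w(x_k).$$

We next bound $p$ in order to extend (13) to the other indices. In the variable $x$, the intervals of $\mathcal D(\Omega)$ have length $1/L$. For $|x|\le R$, use (9) and (12) on $S_0$ and (8) on $S_1$ to obtain

$$|p(x)|\le50\gamma r\Big[3+2\sum_{j\ge1}\min(1,64/j^2)\Big]+\sqrt2\,Q(u,t_0)\le1752\gamma r\le r/2.$$

At most $2N+1$ of these intervals meet $[-R,R]$. Hence for every real $x$, by (8) and (12),

$$|p(x)|\le\kappa(x)\,[25(2N+1)+1]\gamma r\le Nr\kappa(x)/2\le1/4.$$

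If $k\notin S$, these two bounds and the definitions of $S_0$ and $S_1$ show that the left side of (13) exceeds $r/2\ge\epsilon$. So (13) holds for all $k$.

The signals

$$f_\pm(t)=u+p(x)\pm\tfrac12\epsilon w(x),\qquad x=\Omega(t-t_0),$$

belong to $\mathcal B(\Omega)$. By (13) they produce the same bits, and $f_+(t_0)-f_-(t_0)=\epsilon$. This contradicts $\Delta(\Omega)<\epsilon$. ∎

### B. Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Let $m$ be the least integer with $m\ge30$ and $L=2^m\ge8J$. Then $\log(1/r)=O(J\log^2J)$. Put $\Omega_i=2^i\Omega_0$ for $0\le i<J$. Let $\{\epsilon_i\}$ be any nondecreasing sequence of integral powers of two with $\epsilon_i>\Delta(\Omega_i)$. We show that

$$(14)\qquad \sum_{i<J}\frac{\Omega_i}{\epsilon_i}\le\Big(1+\frac{1024}\gamma\Big)W+\frac{2^{J+1}\Omega_0}{r}.$$

This suffices. It forces $\Delta(\Omega_i)>0$, so we may take $\epsilon_i\le2\Delta(\Omega_i)$, and the integral in (3) is at most $\sum_i\Omega_i/\Delta(\Omega_i)$.

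*Step 1: reduction.* The indices with $\epsilon_i>r/2$ contribute at most $2^{J+1}\Omega_0/r$ to (14). Those with $\epsilon_iW/\Omega_i>L$ contribute at most $JW/L\le W$. Discard both kinds. Among the remaining indices with a common value of $\epsilon_i$, retain only the largest; this reduces their sum by a factor of at most two. Let $\mathcal I$ be the retained set. It remains to prove

$$(15)\qquad \sum_{i\in\mathcal I}\Omega_i/\epsilon_i\le512\,W/\gamma.$$

*Step 2: one level for all bandwidths.* Fix $H\ge\max(1/W,(R+1)/\Omega_0)$. Call $t_0\in[0,H]$ *good* for $u$ if $Q(u,t_0)\le\gamma r$ for each of the pairs $(\Omega_i,\epsilon_i)$, $i\in\mathcal I$. By (10) and Markov's inequality, the measure of the remaining points of $[0,H]$, averaged over $u\in[-\frac12,\frac12]$, is at most

$$HJ\,\frac{64m}{\gamma L^2}\le\frac{8mH}{\gamma L}\le\frac H{16}.$$

The average of $\nu_u([-H,2H])$ is at most $2r(3HW+1)\le8rHW$. We can therefore fix $u$ so that the good points have measure at least $3H/4$ and, writing $\nu=\nu_u$,

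$$(16)\qquad \nu([-H,2H])\le32rHW.$$

*Step 3: selection of disjoint clusters.* Let $M_i=\gamma r/\epsilon_i$. For an interval $I$ define its enlargement

$$I^{(i)}=\{t:\ \Omega_i\,\mathrm{dist}(t,I)\le[\nu(I)/M_i]^{1/2}\}.$$

Note that $I\subset I_1$ implies $I^{(i)}\subset I_1^{(i)}$.

We select intervals in stages, taking $i\in\mathcal I$ in increasing order. At stage $i$, suppose a good point $t_0$ lies outside $I^{(i)}$ for every interval $I$ selected so far, at this or an earlier stage. Select the interval supplied by the Lemma for $(\Omega_i,\epsilon_i,t_0)$. Repeat until no such point remains.

The newly selected interval $I$ lies in $[-H,2H]$, and by (11),

$$(17)\qquad [t_0-1/\Omega_i,\ t_0+1/\Omega_i]\subset I^{(i)}.$$

Since $t_0$ was uncovered, $I$ is not contained in a previously selected interval. The partitions $\mathcal D(\Omega_i)$ are successively finer, so $I$ is disjoint from all previously selected intervals.

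By (17), the points $t_0$ used at stage $i$ are more than $1/\Omega_i$ apart. The stage thus ends after at most $2H\Omega_i$ selections, of total length at most $2H/L$. The total length selected in all stages is at most $2HJ/L\le H/4$.

*Step 4: summation.* Let $\mathcal F_i$ be the family selected by the end of stage $i$. Its enlargements $I^{(i)}$ cover the good points, so

$$\frac{3H}4\le\frac H4+\frac2{\Omega_i}\sum_{I\in\mathcal F_i}[\nu(I)/M_i]^{1/2}.$$

Equivalently,

$$(18)\qquad \frac H4\,\Omega_iM_i\le\sum_{I\in\mathcal F_i}[\nu(I)M_i]^{1/2}.$$

Sum (18) over $i\in\mathcal I$. An interval selected at stage $j$ has $\nu(I)>M_j$, and $M_i$ decreases by a factor of at least two at each later stage. Its total contribution is therefore at most $\nu(I)\sum_{n\ge0}2^{-n/2}\le4\nu(I)$. By disjointness and (16),

$$\frac{H\gamma r}4\sum_{i\in\mathcal I}\frac{\Omega_i}{\epsilon_i}\le128\,rHW,$$

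which is (15). ∎

*Proof of Theorem 3.* Suppose $\Delta(\Omega)<\epsilon=A/W$ along a sequence of rates $W\to\infty$. Fix $m\ge30$ with $L\ge A/\Omega$. For large $W$ we have $\epsilon\le r/2$, and (10) gives a level $u_W$ with $Q(u_W,0)\le\gamma r$. The Lemma gives an interval $I$, from a finite list independent of $W$, with $\nu_{u_W}(I)>\gamma rW/A$.

Pass to a subsequence on which $I$ is fixed and $u_W\to u$. Applying (5) with $V=[-u-2r,-u+2r]$ gives $\gamma/A\le4M/(L\Omega)$. This is false when $m$ is large. ∎

### C. Proofs of Theorem 2 and the Corollary

*Proof of Theorem 2.* For each integer $j$ with $a(2^j)<\infty$, let $q_j$ be the least power of two not smaller than $a(2^j)/2^{j-1}$. Monotonicity of $a$ gives

$$\sum_j\frac1{q_j}\le\sum_j\int_{2^{j-1}}^{2^j}\frac{d\Omega}{a(\Omega)}\le1.$$

In particular, the $q_j$ are integers and each value occurs finitely often.

As in the construction of a prefix code, assign disjoint residue classes modulo $q_j$ to the indices $j$, in nondecreasing order of $q_j$. This is possible because the classes already used form a union of classes modulo $q_j$ of density less than one. On the class assigned to $j$ put

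$$d_k=2\cos(2^{j+4}k/W).$$

Put $d_k=0$ for unassigned $k$.

The estimate for each cosine follows the idea of [4]. Let $2^j\le\Omega<2^{j+1}$ and $a(\Omega)<\infty$. Put $\omega=2^{j+4}$ and $\tau=q_j/W$. Since $6\omega\tau\le384\,a(\Omega)/W$, it suffices to show $\Delta(\Omega)\le6\omega\tau$. We may assume $3\omega\tau<1$, because $\Delta(\Omega)\le2$.

Let $f,g\in\mathcal B(\Omega)$ have the same bits. The functions $F(t)=f(t)+2\cos\omega t$ and $G(t)=g(t)+2\cos\omega t$ have derivatives bounded by $3\omega$. Since $(-1)^nF(n\pi/\omega)\ge1$, the bit at the last sampling instant of class $j$ not exceeding $n\pi/\omega$ is $(-1)^n$. So there is an instant $t_n$ of this class in $(n\pi/\omega-\tau,(n+1)\pi/\omega]$ such that the bits at $t_n$ and $t_n+\tau$ differ.

The numbers $F(t_n)$ and $G(t_n)$ then have the same sign and modulus at most $3\omega\tau$. Hence $|f(t_n)-g(t_n)|\le3\omega\tau$. Every real $t$ is within $4/\omega\le1/(2\Omega)$ of some $t_n$. Bernstein's inequality gives

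$$\|f-g\|\le3\omega\tau+\tfrac12\|f-g\|,$$

as required. ∎

*Proof of the Corollary.*

a. Sufficiency follows by applying Theorem 2 to a multiple of $a$. For necessity, divide (3) by $W$ and let $W\to\infty$. Fatou's lemma gives $\int_{\Omega_0}^{2^J\Omega_0}d\Omega/a(\Omega)\le AC_0$ for all $\Omega_0$ and $J$.

b. If $\Delta(\Omega)\le A\Omega/W$ throughout the range, (3) gives $(J\log2)/A\le C_0+1$. For the upper bound, which holds for every $W$, use Theorem 2 with $a(\Omega)=(1+J\log2)\max(\Omega,\Omega_0)$ for $\Omega\le2^J\Omega_0$ and $a=\infty$ beyond.

c. Take $\Omega_0=W/\lambda$. Use the lower bound in b with $J=\lfloor c_1\log\lambda/(\log\log\lambda)^2\rfloor$ and $c_1$ small. Use the upper bound with $J=\lceil\log_2\lambda\rceil$.

d. For a fixed sequence, rescaling time shows that $W\Delta(\Omega)/\Omega$ is a function $\psi$ of $W/\Omega$ alone. By c, for each large $\lambda$ there is $\lambda'\in[1,\lambda]$ with $\psi(\lambda')\ge(c/2)\log\lambda/(\log\log\lambda)^2$. Since $\psi(\lambda')\le2\lambda'$, we have $\lambda'\to\infty$. The claim follows because $\log\lambda/(\log\log\lambda)^2$ is eventually increasing. ∎

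### D. Proof of Theorem 4

Translate and rescale so that $t=0$ and $\Omega=1$. The sampling instants $x_k$ then form a progression with step $1/\lambda$. Constants below depend only on $\sigma$, and $\lambda$ is large. The suprema involved are measurable for the completed probability measure, being suprema of Borel functions over compact metric spaces.

*Parts i and ii.* Let $I_n=[n/4,(n+1)/4]$. Define $\beta_n(f)$ as the supremum of those $b\in[0,2]$ with the following property: for at least one sign $\eta$, no $x_k\in I_n$ satisfies $0<\eta[f(x_k)+d_k]<b$.

If $f$ and $g$ have the same bits, then $\min_{I_n}|f-g|\le\beta_n(f)$. Indeed, if $\eta(f-g)\ge b>0$ on $I_n$, an index $k$ as above would give different bits. Bernstein's inequality for $h=(f-g)\,\mathrm{sinc}$, which has type at most two, gives

$$\|h\|\le\sup_n\min_{I_n}|h|+\tfrac12\|h\|.$$

It follows that

$$(19)\qquad \Delta^2(f,1,0)\le C\sum_n\frac{\beta_n^2(f)}{1+n^2}.$$

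Each $I_n$ contains at least $\lambda/5$ sampling instants, and the density of $d_k$ is bounded below on $[-3,3]$. Hence $\Pr\{\beta_n(f)>b\}\le2\exp(-c\lambda b)$. Together with (19), this proves i.

All derivatives of $f\in\mathcal B(1)$ are bounded by one. Let $q$ be the least integer with $q!\ge\lambda$, so that $q=O(\log\lambda/\log\log\lambda)$. Take the first $q$ terms of the Taylor series of $f$ at $n/4$, and round the derivatives to the nearest multiples of $1/\lambda$. The result approximates $f$ within $2/\lambda$ on $I_n$. Thus there is a set of at most $(2\lambda+3)^q\le\exp(C\Lambda)$ functions $\varphi\in\mathcal B(1)$ such that every $f$ is within $4/\lambda$ of one of them on $I_n$.

If $\beta_n(f)>b+8/\lambda$, then for some such $\varphi$ and some sign $\eta$, no $x_k\in I_n$ satisfies $4/\lambda<\eta[\varphi(x_k)+d_k]<b+4/\lambda$. A union bound gives

$$\Pr\{\sup_f\beta_n(f)>b+8/\lambda\}\le2\exp(C\Lambda-c\lambda b).$$

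Hence $E[\sup_f\beta_n^2(f)]\le C\Lambda^2/\lambda^2$, and ii follows from (19).

*Part iii.* Let $D=\lfloor\log\lambda/(12\log\log\lambda)\rfloor$ and $w=w_D$. Let $\mathcal P$ be the set of polynomials of degree less than $D$ with integer coefficients in $[0,\lambda^{1/4}]$. Then $|\mathcal P|\ge\lambda^{D/4}\ge\exp(\Lambda/50)$.

For $P\in\mathcal P$ put $f_P=\lambda^{-1/2}Pw$, which has type at most one. Since $|x|^jw(x)\le(4D)^j$ for $0\le j<D$,

$$\|f_P\|\le\lambda^{-1/4}(4D)^D\le\lambda^{-1/6}.$$

Let $\epsilon=\delta\Lambda/\lambda$, with $\delta>0$ to be fixed, and let $A_P$ be the event that

$$(20)\qquad |f_P(x_k)+d_k|\ge\epsilon w(x_k)\quad\text{for all }k.$$

On $A_P$ the signals $f_P\pm\epsilon w/2\in\mathcal B(1)$ have the same bits, so $\Delta(1,0)\ge\epsilon$. We show that some $A_P$ occurs with probability tending to one.

The $k$th condition in (20) fails with probability at most $C\epsilon w(x_k)\le1/2$. Also $\sum_kw(x_k)\le C\lambda$ by (6). By independence, for a sufficiently small fixed $\delta$,

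$$\Pr(A_P)\ge\exp(-C\delta\Lambda)\ge\exp(-\Lambda/100).$$

Let $P_1\ne P_2$. The $k$th conditions for $P_1$ and $P_2$ can both fail only if

$$|P_1(x_k)-P_2(x_k)|<2\epsilon\lambda^{1/2}\le\lambda^{-1/3}.$$

The leading coefficient of $P_1-P_2$ is a nonzero integer. Such an $x_k$ must therefore lie within $\lambda^{-1/(3D)}\le(\log\lambda)^{-4}$ of one of its fewer than $D$ complex zeros. There are at most $\lambda/\log^3\lambda$ such indices.

At each of these indices, the probability that both conditions hold is at most $\exp(C\epsilon)$ times the product of their probabilities. At every other index the two failures are disjoint, so the probability that both hold is at most the product. Thus

$$\Pr(A_{P_1}\cap A_{P_2})\le\exp(C\Lambda/\log^3\lambda)\Pr(A_{P_1})\Pr(A_{P_2}).$$

The random variable $X=|\mathcal P|^{-1}\sum_P1_{A_P}/\Pr(A_P)$ has mean one, and

$$E[X^2]\le\exp(-\Lambda/100)+\exp(C\Lambda/\log^3\lambda)\to1.$$

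Hence $\Pr\{X>0\}\ge1/E[X^2]\to1$, which proves iii. ∎
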